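\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{Provable Multi-Task Reinforcement Learning without Task Labels:\\ Reward-Mixing MDPs with Low Rank Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a reward-mixing Markov decision process (MDP), $T$ tasks share their dynamics and differ in their rewards, and each episode is played with a random task whose identity is hidden. With $S$ states, $A$ actions and horizon $H$, the known sample complexity grows as $(SA)^{\min(2T-1,H)}$, which is exponential in the horizon when there are many tasks. This paper shows that the number of tasks can be replaced by the rank $r$ of the reward matrix. We learn an $\epsilon$-optimal history-dependent policy from $(SAH)^{O(r)}/\epsilon^2$ episodes, up to logarithms, for any number of tasks and without separation, incoherence or reachability assumptions. The exponent of $A$ is $r+O(1)$, and so is the exponent of $SA$ when the dynamics have bounded branching. A lower bound of order $(SA)^{r-1}/\epsilon^2$ shows that these exponents are optimal up to an additive constant. For small $\epsilon$, this lower bound needs only $O(r^{3/2})$ tasks, which raises the known exponent in terms of $T$ from $\Omega(\sqrt T)$ to $\Omega(T^{2/3})$.
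\end{abstract}

\section{Introduction}
Many sequential decision problems come as a family of tasks that share an environment and differ only in their rewards. A recommendation service, for example, leads every visitor through the same pages, while each visitor has different tastes. If the learner knows which task it faces and can return to it, a low-rank reward matrix allows the tasks to be learned jointly \cite{nagaraj,guo}. Often, however, visitors are anonymous and each is seen for a single episode. This is the reward-mixing MDP of Kwon et al.\ \cite{kwon21,kwon23}.

For $T$ hidden tasks, Kwon et al.\ \cite{kwon23} learn an $\epsilon$-optimal policy from about $(SA\,\mathrm{poly}(H))^{\min(2T-1,H)}/\epsilon^2$ episodes, and prove that $(SA)^{\Omega(\sqrt T)}/\epsilon^2$ are necessary. Once $T>H/2$, the upper bound is no better than treating each history as a state. A large population may nevertheless be described by a few factors. {\em Can a reward-mixing MDP with arbitrarily many tasks be learned from polynomially many episodes when its reward matrix has low rank?} To our knowledge, this was open even for rank two.

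We answer the question affirmatively. Our starting point is the approach of Guo and Moothedath \cite{guo}: reward-free exploration yields one data-collection policy for all tasks, and low rank is then exploited under the distribution that this policy produces, without incoherence. Without labels, however, no row of the reward matrix can be measured. We can estimate only inner products between columns, and only for columns that can occur in the same episode. These need not determine the shared representation, and the value of a policy depends on moments of order up to $H$.

Our main observation is that a rank-$r$ model with the correct observable inner products can violate the true linear relations in at most $r$ places along a trajectory. As a result, the value functions of all such models lie near one linear space of polynomial dimension. An optimal design on that space then identifies a good policy.

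The paper makes three contributions.
\begin{itemize}
\item We give a four-stage algorithm whose sample complexity is $\widetilde O((SAH)^{O(r)}/\epsilon^2)$ for a fixed reward alphabet, independently of $T$.
\item We determine the exponent of $A$ up to an additive constant: it lies between $r-1$ and $r+15$. The same holds for the exponent of $SA$ when each state-action pair has boundedly many successors.
\item We improve the lower bound of \cite{kwon23} to $(SA)^{\Omega(T^{2/3})}/\epsilon^2$ for small $\epsilon$.
\end{itemize}
These results concern the number of episodes. The algorithm is not computationally efficient.

\noindent{\bf Organization:} Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:prob} defines the problem. Section~\ref{sec:alg} describes the algorithm, which Section~\ref{sec:analysis} analyzes. Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:con} concludes.

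\section{Related Work}\label{sec:rel}
\noindent{\bf Multi-task RL with low-rank rewards:}
Nagaraj et al.\ \cite{nagaraj} introduced the sequence of reward-free exploration, exploration design, low-rank estimation and planning. Guo and Moothedath \cite{guo} developed it with a spectral estimator for policy-induced features. Both works observe the task label and can revisit a task.

\noindent{\bf Reward-mixing and latent MDPs:}
Kwon et al.\ treated two equally likely tasks by exploring pairs of state-actions \cite{kwon21}, and our first stage is of this kind. They treated $T$ tasks by matching moments of order $\min(2T-1,H)$ \cite{kwon23}. For latent MDPs, whose transitions also vary, the exponent is again linear in $T$ \cite{kwonlmdp,kwon24}, unless separation or revealing conditions are imposed \cite{chen24,chenbai}. For latent bandits, \cite{kwon22} combines second moments with experimental design to obtain the bound $\mathrm{poly}(A)+\mathrm{poly}(T,H)^{\min(T,H)}$. There, any two arms can be pulled in one episode, including the same arm twice, so the whole second-moment matrix is observable. In our setting its diagonal is never observed, and most other entries may be unobservable too.

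\noindent{\bf Mixtures and experimental design:}
Expressing the coordinates of a mixture of product distributions through a few well-chosen ones goes back to Feldman et al.\ \cite{fos}. The lower bound of \cite{kwon23} rests on a construction of Chen and Moitra \cite{cm}, which hides a correlation of order $q$ in a mixture with $O(q^2)$ components. We reduce this number to $O(q^{3/2})$. Our use of optimal design for approximately linear functions follows Lattimore et al.\ \cite{lsw}.

\section{Problem Formulation}\label{sec:prob}
\subsection{Notations}
We write $[k]=\{1,\dots,k\}$. For a distribution $\nu$, the norm and inner product of $L^2(\nu)$ are $\|\cdot\|_\nu$ and $\langle\cdot,\cdot\rangle_\nu$. The letter $C$ denotes absolute constants, and $\widetilde O$ hides polylogarithmic factors.

\subsection{Reward-Mixing MDP}
There are $S$ states, $A$ actions, and $Y\ge2$ possible reward values in $[0,1]$. All tasks share an unknown initial distribution and unknown transition kernels $P_h(\cdot|s,a)$. Each pair $(s,a)$ has at most $K$ possible successors at each step. The choice $K=S$ is always valid.

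A \emph{state-action} is a triple $x=(h,s,a)$, and there are $n=SAH$ of them. An \emph{outcome} is a pair $z=(x,y)$, where $y$ is a reward value. A \emph{reward table} assigns a reward distribution to every $x$. A \emph{model} $M=(w,R)$ consists of positive weights $w$ on $[T]$ that sum to one, and a $T\times nY$ matrix $R$ whose rows are reward tables. Thus $R_z(t)$ is the probability that task $t$ gives reward $y$ at $x$. We regard each column $R_z$ as an element of $L^2(w)$ and set
\[
G_M(z,z')=\langle R_z,R_{z'}\rangle_w .
\]

At the start of each episode a fresh task is drawn from $w$ and is never revealed. Rewards are drawn independently from its table and do not affect transitions. A policy $\pi$ may depend on all earlier states, actions and rewards of the episode. A trajectory $\tau=(z_1,\dots,z_H)$ has probability
\[
W^\pi(\tau)\,p_M(\tau),\qquad p_M(\tau)=\E_{t\sim w}\prod_{h=1}^H R_{z_h}(t),
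\]
where $W^\pi(\tau)$ is the product of the initial, transition and action probabilities.

\subsection{Low-Rank Rewards}
Let $M^\star=(w^\star,R^\star)$ be the true model, and write $G^\star=G_{M^\star}$.
\begin{assumption}\label{as:rank}
The matrix $R^\star$ has rank at most $r$, and $r$ is known.
\end{assumption}
The assumption always holds with $r=T$. It also holds, for any $T$, if rewards are Bernoulli with means $\langle B_h\vartheta_t,\psi(s,a)\rangle$, where $\vartheta_t\in\mathbb R^{r-1}$ and $B_h,\psi$ are arbitrary and unknown.

\subsection{Learning Objective}
Let $\bar y(\tau)\in[0,1]$ be the average reward along $\tau$. The value of $\pi$ in $M$ is $Hf_M(\pi)$, where
\[
f_M(\pi)=\sum_\tau W^\pi(\tau)\,p_M(\tau)\,\bar y(\tau).
\]
We view $f_M$ as a function on the finite set $\Pi$ of deterministic history-dependent policies, which contains an optimal policy. Write $f^\star=f_{M^\star}$. The goal is to find, with probability at least $1-\delta$, an \emph{$\epsilon$-optimal} policy $\hat\pi$, meaning that $H(\max_\pi f^\star(\pi)-f^\star(\hat\pi))\le\epsilon$.

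\section{Low-Rank Learning without Task Labels (LR-Mix)}\label{sec:alg}
The algorithm takes an accuracy parameter $\eta\in(0,1)$. Set
\[
\iota=\log(21n^2Y^2/\delta),\qquad \zeta=2^{11}r^4H^2Y^2(4H+3)^rn^5\eta .
\]

\noindent{\bf Stage 1: Reward-free RL.}
For each state-action $x$, add to the state one bit that records whether $x$ has been played. Run the algorithm of Proposition~\ref{prop:rf} on this augmented MDP, with threshold $\eta^2$ and failure probability $\delta/(3n)$. Let $\mu$ be the uniform mixture of the $n$ resulting exploration policies. It ignores rewards.

\smallskip\noindent{\bf Stage 2: Low-rank estimation.}
Run $\mu$ for $\lceil32n^2\iota/\eta^2\rceil$ episodes. Form the empirical dynamics, and let $\hat f_M$ denote $f_M$ computed with them. For outcomes $z=(x,y)$ and $z'=(x',y')$ at different steps, let $N(x,x')$ count the episodes that visit both $x$ and $x'$. Let $\widehat G(z,z')$ be the fraction of these in which the two rewards are $y$ and $y'$. Let $\mathcal M$ be the set of models of rank at most $r$, with any number of tasks, such that
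\[
|G_M(z,z')-\widehat G(z,z')|\le\sqrt{\iota/(2N(x,x'))}\qquad\text{whenever }N(x,x')>0 .
\]

\smallskip\noindent{\bf Stage 3: Exploration design and least squares.}
Let $\F$ be a maximal subset of $\{\hat f_M:M\in\mathcal M\}$ whose elements are more than $\eta$ apart in $\|\cdot\|_\infty$. Choose a distribution $\nu$ on $\Pi$ that minimizes
\[
\Gamma(\nu)=\max_{f,f'\in\F}\frac{\|f-f'\|_\infty}{\|f-f'\|_\nu+\zeta}.
\]
Draw $\lceil\log(6|\F|/\delta)/\zeta^2\rceil$ independent policies $\pi_i\sim\nu$, and run each once to obtain a trajectory $\tau_i$. Let $\tilde f\in\F$ minimize $\sum_i(f(\pi_i)-\bar y(\tau_i))^2$.

\smallskip\noindent{\bf Stage 4: Planning.}
Output a policy $\hat\pi$ that maximizes $\tilde f$.

\section{Theoretical Analysis of LR-Mix}\label{sec:analysis}
\subsection{Preliminaries}
We use the following known results.

\begin{prop}[Theorem 3.3 of \cite{jin}]\label{prop:rf}
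Given a threshold $\kappa>0$ and a failure probability $p$, there is an algorithm that explores an MDP for $\widetilde O(S^3AH^5/\kappa)$ episodes without using its rewards and returns a mixture of policies. With probability at least $1-p$, this mixture visits every state-action whose maximal visitation probability is $\varrho\ge\kappa$ with probability at least $\varrho/(2SAH)$.
\end{prop}

\begin{prop}\label{prop:lin}
\begin{enumerate}
\item (Barycentric spanner \cite{ak}.) Every finite set of vectors contains a linearly independent subset such that each vector of the set is a combination of the subset with coefficients in $[-1,1]$.
\item (Kiefer--Wolfowitz \cite{kw}.) For every space $\mathcal V$ of dimension at most $D$ of functions on a finite set, there is a distribution $\nu$ with $\|f\|_\infty\le\sqrt D\,\|f\|_\nu$ for all $f\in\mathcal V$.
\item (Least squares.) Take $N$ independent samples with covariate law $\nu$, responses in $[0,1]$ and regression function $f^\star$. With probability at least $1-p$, the least-squares fit $\tilde f$ over a finite class $\F$ of $[0,1]$-valued functions satisfies
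\[
\|\tilde f-f^\star\|_\nu^2\le C\min_{f\in\F}\|f-f^\star\|_\nu^2+C\log(2|\F|/p)/N .
\]
\end{enumerate}
\end{prop}
The third statement follows from Bernstein's inequality and a union bound, since the excess loss of $f$ has mean $\|f-f^\star\|_\nu^2$ and variance at most four times that.

We next introduce the \emph{transition graph}. It has a root $o$ in layer $0$, nodes $(h,s)$ in layer $2h-1$, nodes $(h,s,a)$ in layer $2h$, and a terminal node in layer $2H+1$. Its edges are the possible moves between consecutive layers, and there are at most $3Kn$ of them. Let $\rho(u\to v)$ be the largest probability with which a policy can reach $v$ from $u$, with $\rho(u\to u)=1$. For a \emph{chain} of nodes listed in order of their layers, set
\[
\rho(u_1,\dots,u_k)=\rho(o\to u_1)\,\rho(u_1\to u_2)\cdots\rho(u_{k-1}\to u_k).
\]
Deleting a node from a chain cannot decrease $\rho$, because policies can be concatenated. For a trajectory $\tau$, let $\gamma(\tau)$ be the minimum of $\rho$ over all chains of at most five nodes on its path.

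\begin{prop}\label{prop:gamma}
For every policy $\pi$ and every reward table $\bar R$,
\[
\sum_{\tau:\,W^\pi(\tau)>0} W^\pi(\tau)\,\frac{\prod_h\bar R_{z_h}}{\gamma(\tau)}\le32n^5 .
\]
\end{prop}
\begin{proof}
The sum is the expectation of $1/\gamma$ when $\pi$ is run with table $\bar R$. Rewards do not affect transitions, so a chain $c$ is visited with probability at most $\rho(c)$. Also, $1/\gamma(\tau)$ is at most the sum of $1/\rho(c)$ over the visited chains with at most five nodes. Each chain therefore contributes at most one to the expectation. The root, the terminal node and repetitions can be omitted from chains, which leaves at most $(2n)^5$ chains.
\end{proof}

\subsection{Guarantees on the Low-Rank Estimates}
Call a model $M$ \emph{consistent} if it has rank at most $r$ and, for all outcomes $z=(x,y)$ and $z'=(x',y')$ with $x$ at an earlier step than $x'$,
\begin{equation}\label{eq:cons}
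\sqrt{\rho(x,x')}\;|G_M(z,z')-G^\star(z,z')|\le\eta .
\end{equation}

\begin{lemma}\label{lem:est}
With probability at least $1-2\delta/3$, the set $\mathcal M$ contains $M^\star$, every model in $\mathcal M$ is consistent, and $\|\hat f_M-f_M\|_\infty\le2n^2\eta$ for every model $M$.
\end{lemma}
\begin{proof}
Let $c$ be a single state-action $x$ or a pair $(x,x')$, with $\rho(c)\ge\eta^2$. In the augmented MDP for $x$, which has $2S$ states, visiting $c$ amounts to visiting one state-action. By Proposition~\ref{prop:rf}, with probability at least $1-\delta/3$, the policy $\mu$ visits every such $c$ with probability at least $\rho(c)/(4n^2)$. By Chernoff's bound, the number of visits to $c$ in Stage~2 then satisfies $N(c)\ge4\iota\rho(c)/\eta^2$, except with probability $e^{-\iota}$.

Since $\mu$ ignores rewards, the paths are independent of the tasks. Given the paths, $\widehat G(z,z')$ is an average of independent Bernoulli variables with mean $G^\star(z,z')$. By Hoeffding's inequality, its error is at most $\sqrt{\iota/(2N(x,x'))}$, except with probability $2e^{-\iota}$. The analogous bound holds for each empirical transition or initial probability. All these events hold together except with probability $7n^2Y^2e^{-\iota}=\delta/3$.

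It follows that $M^\star\in\mathcal M$. The triangle inequality gives \eqref{eq:cons} when $\rho(x,x')\ge\eta^2$, and otherwise \eqref{eq:cons} is trivial. Likewise, each transition probability out of $x$ has error at most $\eta/\sqrt{\rho(x)}$, and each initial probability has error at most $\eta$.

Finally, couple the runs of a policy under the true and the empirical dynamics, using the same task. They separate with probability at most $S\eta+\sum_xS\eta\sqrt{\rho(x)}\le2n^2\eta$.
\end{proof}

\subsection{A Low-Dimensional Representation of the Values}
Call $\tau$ \emph{regular} if $\gamma(\tau)\ge\eta$. Its \emph{scale} $g$ is the largest power of two not exceeding $\gamma(\tau)$. There are at most $J=2+\log_2(1/\eta)$ scales. Set $\theta=r(r+1)^2\eta$.

We first show that the columns along a trajectory may be replaced by approximations in $L^2(w)$. Fix a model $M=(w,R)$ of rank at most $r$. Let $\Lambda(t)$ be the sum of the squares, evaluated at $t$, of an orthonormal basis of its column space. Then $\E_w\Lambda\le r$, and $L(t)^2\le\Lambda(t)\|L\|_w^2$ for every $L$ in that space.

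Let $\tau$ be regular with scale $g$. Vectors $L_1,\dots,L_H$ in the column space are \emph{accurate for $\tau$} if $\|R_{z_h}-L_h\|_w^2\le\theta/g$ for all $h$. Define $\mathcal T_g=\{t:H^2Y^2\Lambda(t)\theta/g\le1\}$ and
\[
Q_M(\tau,L)=\E_w\Big[\mathbf 1_{\mathcal T_g}\Big(\prod_hL_h+\sum_h(R_{z_h}-L_h)\prod_{k\ne h}L_k\Big)\Big].
\]
The restriction to $\mathcal T_g$ takes the place of an incoherence assumption.

\begin{lemma}\label{lem:sub}
There are numbers $e_M(\tau)$ such that $|p_M(\tau)-Q_M(\tau,L)|\le e_M(\tau)$ for every regular $\tau$ and every accurate $L$. For every policy $\pi$, they satisfy
\[
\sum_{\tau\text{ regular}}W^\pi(\tau)\,e_M(\tau)\le512\,r^4H^2Y^2n^5\eta .
\]
\end{lemma}
\begin{proof}
Fix $t$. Write $a_h=R_{z_h}(t)$, $d_h=L_h(t)-a_h$ and $b=\sqrt{\Lambda(t)\theta/g}$, so that $|d_h|\le b$. With $\varphi(\lambda)=\prod_h(a_h+\lambda d_h)$, the expression in parentheses in $Q_M$ equals
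\[
\varphi(1)-\varphi'(1)=\sum_{U\subseteq[H]}(1-|U|)\prod_{h\in U}d_h\prod_{h\notin U}a_h .
\]
The term $U=\emptyset$ is $\prod_ha_h$, and the terms with $|U|=1$ vanish. If $t\in\mathcal T_g$, then $b^{|U|}\le(bHY)^2(HY)^{-|U|}$ for $|U|\ge2$. If $t\notin\mathcal T_g$, the error is $\prod_ha_h\le(bHY)^2\prod_ha_h$. Since $g\ge\gamma(\tau)/2$, in both cases the error for task $t$ is at most
\[
\frac{2H^2Y^2\theta\Lambda(t)}{\gamma(\tau)}\sum_{U\subseteq[H]}\frac{\big||U|-1\big|}{H^{|U|}}\cdot Y^{-|U|}\prod_{h\notin U}R_{z_h}(t).
\]
Let $e_M(\tau)$ be the expectation of this bound over $t$.

The factor $Y^{-|U|}\prod_{h\notin U}R_{z_h}(t)$ is the likelihood under the table that is uniform at the steps in $U$ and agrees with task $t$ elsewhere. Hence Proposition~\ref{prop:gamma} applies to each pair $(t,U)$. Moreover,
\[
\sum_U\big||U|-1\big|H^{-|U|}\le\sum_{k\ge0}\frac{|k-1|}{k!}=2 .
\]
The total is at most $2H^2Y^2\theta\cdot r\cdot2\cdot32n^5$, and $\theta\le4r^3\eta$.
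\end{proof}

Suppose that each $L_h$ is a combination of the columns of $R$ indexed by a set $Z$ of at most $m$ \emph{anchor} outcomes, with coefficients that do not depend on $M$. Then $Q_M(\tau,L)$ is a combination, again with coefficients independent of $M$, of the numbers
\begin{equation}\label{eq:mom}
\E_w[\mathbf 1_{\mathcal T_g}\,\mathfrak m]\quad\text{and}\quad\E_w[\mathbf 1_{\mathcal T_g}\,R_z\,\mathfrak m].
\end{equation}
Here $z$ is any outcome, and $\mathfrak m$ is a monomial of degree at most $H$ in the anchor columns. For given $g$ and $Z$ there are at most $(nY+1)(H+1)^m$ such numbers.

The next two lemmas choose the anchors in two different ways. Each constructs vectors $\alpha(\tau),\beta(M)\in\mathbb R^D$ such that
\begin{equation}\label{eq:rep}
|p_M(\tau)-\langle\alpha(\tau),\beta(M)\rangle|\le(4H+3)^r\,e_M(\tau)
\end{equation}
for all regular $\tau$ and all consistent $M$. These vectors may depend on $M^\star$ and on the true dynamics, since they are used only in the analysis.

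\begin{lemma}\label{lem:diag}
Equation~\eqref{eq:rep} can be satisfied in dimension at most $D_1=J(nY+1)^{2r+1}(H+1)^{2r}$.
\end{lemma}
\begin{proof}
Call an outcome $z$ \emph{exceptional} at scale $g$ if $G_M(z,z)-G^\star(z,z)>r\eta/g$. This property does not refer to a trajectory.

Let $\tau$ have scale $g$. By \eqref{eq:cons}, the off-diagonal entries of $G_M-G^\star$ on the outcomes of $\tau$ are at most $\eta/g$ in absolute value. On any $r+1$ exceptional outcomes of $\tau$, this difference would be strictly diagonally dominant with positive diagonal, hence positive definite. Since $G^\star\succeq0$, the matrix $G_M$ would then have rank at least $r+1$. Thus $\tau$ has at most $r$ exceptional steps.

For $U\subseteq[H]$ with $|U|\le r$, let $Z(\tau,U)$ index a barycentric spanner of $\{R^\star_{z_h}:h\notin U\}$. For $h\notin U$, write $R^\star_{z_h}=\sum_{z\in Z(\tau,U)}c_zR^\star_z$ and put $L^U_h=\sum_zc_zR_z$. For $h\in U$, put $L_h^U=R_{z_h}$.

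Suppose that $U$ is exactly the set of exceptional steps, and let $h\notin U$. Then $R_{z_h}-L^U_h=\sum_za_zR_z$, where $|a_z|\le1$ and $a$ is supported on at most $r+1$ non-exceptional outcomes of $\tau$. Since $\sum_za_zR_z^\star=0$,
\[
\|R_{z_h}-L^U_h\|_w^2=a^\top(G_M-G^\star)a\le2r(r+1)\eta/g\le\theta/g .
\]
So $L^U$ is accurate for this $U$. By inclusion--exclusion, the corresponding value $Q_M(\tau,L^U)$ equals
\[
\sum_{U'\subseteq U''\subseteq[H],\ |U''|\le r}(-1)^{|U''\setminus U'|}\,\mathbf 1\{z_h\text{ is exceptional for all }h\in U''\}\,Q_M(\tau,L^{U'}).
\]

Let $\beta(M)$ list the following products, for each scale $g$ and each pair $(F,Z)$ of sets of at most $r$ outcomes: the indicator that all of $F$ is exceptional, times a number \eqref{eq:mom} with anchors $F\cup Z$. There are at most $D_1$ such products. The last display is linear in them, with coefficients independent of $M$. Lemma~\ref{lem:sub} now gives \eqref{eq:rep}.
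\end{proof}

Lemma~\ref{lem:diag} pays for $r$ exceptional outcomes and for $r$ anchors. To halve the exponent, we cut the trajectory in at most $r$ places and let the cuts determine the anchors.

\begin{lemma}\label{lem:cut}
Equation~\eqref{eq:rep} can be satisfied in dimension at most $D_2=J(6KnY+1)^r(nY+1)(H+1)^{r(r+2)}$.
\end{lemma}
\begin{proof}
\emph{Step 1: anchors for an interval.} An \emph{interval} is a pair of nodes $I=(u,v)$ with $\rho(u\to v)>0$. An outcome $z=(x,y)$ \emph{belongs to} $I$ if $\mathrm{layer}(u)<\mathrm{layer}(x)\le\mathrm{layer}(v)$ and
\[
\omega_I(z):=\frac{\rho(u\to x)\,\rho(x\to v)}{\rho(u\to v)}>0 .
\]
Let $Z_I$ index a barycentric spanner of the vectors $\sqrt{\omega_I(z)}R_z^\star$, for $z$ belonging to $I$, and let $c_{zz'}$ be the coefficients. For a consistent model $M$, define
\[
L_{I,z}=\sum_{z'\in Z_I}c_{zz'}\sqrt{\frac{\omega_I(z')}{\omega_I(z)}}\,R_{z'},\qquad d_{I,z}=\sqrt{\omega_I(z)}\,(R_z-L_{I,z}).
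\]
Let $\Delta(I)=\max_z\|d_{I,z}\|_w^2$, with $\Delta(I)=0$ if no outcome belongs to $I$.

\emph{Step 2: residuals of successive intervals are nearly orthogonal.} Let $I=(u,v)$ and $I'=(u',v')$, where $u,v,u',v'$ lie in this order on a regular trajectory, possibly with repetitions. Write $\rho(I,I')=\rho(u,v,u',v')$. Outcomes $z=(x,y)$ of $I$ and $z'=(x',y')$ of $I'$ lie at different steps, and
\[
\rho(x,x')\ge\rho(u,x,v,u',x',v')=\rho(I,I')\,\omega_I(z)\,\omega_{I'}(z').
\]
Each residual $d$ combines weighted columns with coefficients of total absolute value at most $r+1$. The same combination of true columns is zero. Therefore \eqref{eq:cons} gives
\begin{equation}\label{eq:orth}
|\langle d_{I,z},d_{I',z'}\rangle_w|\le\frac{(r+1)^2\eta}{\sqrt{\rho(I,I')}}=\frac{\theta}{r\sqrt{\rho(I,I')}} .
\end{equation}

\emph{Step 3: few intervals are defective.} Let $\mathcal B$ be a list of intervals that precede $I=(u,v)$ on a regular trajectory. Let $\sigma_{\mathcal B}(I)$ be the minimum of $\rho(u,v)$ and the numbers $\rho(I',I)$ for $I'\in\mathcal B$. Call $I$ \emph{defective} given $\mathcal B$ if $\Delta(I)>\theta/\sigma_{\mathcal B}(I)$, and \emph{sound} otherwise.

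Suppose that $I_1,\dots,I_k$ are successive intervals, each defective given its predecessors. Let $d_i$ be a residual of largest norm for $I_i$. Since $\sigma\le1$, for $i<j$ we have
\[
\|d_i\|_w^2>\theta,\qquad\|d_j\|_w^2>\theta/\rho(I_i,I_j).
\]
By \eqref{eq:orth}, the normalized residuals have pairwise inner products less than $1/r$ in absolute value. Any $r+1$ of them would have a strictly diagonally dominant Gram matrix, although they lie in a space of dimension at most $r$. Hence $k\le r$.

Now suppose that $I$ is sound given $\mathcal B$, that all these intervals lie on $\tau$, and that the outcome $z_h$ of $\tau$ lies within $I$. The product $\sigma_{\mathcal B}(I)\,\omega_I(z_h)$ is the value of $\rho$ on a chain of at most five nodes of $\tau$. Therefore
\begin{equation}\label{eq:sound}
\|R_{z_h}-L_{I,z_h}\|_w^2\le\frac{\theta}{\sigma_{\mathcal B}(I)\,\omega_I(z_h)}\le\frac\theta{\gamma(\tau)}\le\frac\theta g .
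\end{equation}

\emph{Step 4: cutting the trajectory.} Let $u_0,\dots,u_{2H+1}$ be the path of $\tau$. Given a starting index $i$ and a list $\mathcal B$, let $\chi_j$ indicate that $(u_i,u_j)$ is sound given $\mathcal B$. Since $\chi_i=1$, telescoping gives
\begin{equation}\label{eq:tel}
1=\chi_{2H+1}+\sum_{j=i}^{2H}\chi_j(1-\chi_{j+1})-\sum_{j=i}^{2H}(1-\chi_j)\chi_{j+1}.
\end{equation}
Each term in the two sums specifies a signed \emph{cut} at the edge $(u_j,u_{j+1})$. It declares one of the intervals $(u_i,u_j)$ and $(u_i,u_{j+1})$ sound and the other defective. The first term declares the remaining interval sound.

Start with $i=0$ and $\mathcal B$ empty. For each cut term, append the interval declared defective to $\mathcal B$, and multiply the term by \eqref{eq:tel} restarted at $j+1$. Repeating until no cut term remains to be expanded, we obtain
\[
1=\sum_\kappa c_M(\kappa),\qquad c_M(\kappa)\in\{-1,0,1\},
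\]
where $\kappa$ ranges over the sequences of signed cuts along $\tau$. All declared intervals are determined by $\kappa$. Hence $c_M(\kappa)$ does not depend on the rest of $\tau$. By Step~3, it vanishes if $\kappa$ has more than $r$ cuts. At most $(4H+3)^r$ sequences remain.

The intervals that $\kappa$ declares sound cover all state-actions of $\tau$, except possibly the heads of the cut edges. Put $L_h^\kappa=L_{I,z_h}$ if step $h$ is covered by such an interval $I$, and $L_h^\kappa=R_{z_h}$ otherwise. If $c_M(\kappa)\ne0$, then $L^\kappa$ is accurate by \eqref{eq:sound}. By Lemma~\ref{lem:sub},
\[
\Big|p_M(\tau)-\sum_\kappa c_M(\kappa)\,Q_M(\tau,L^\kappa)\Big|\le(4H+3)^re_M(\tau).
\]

The vectors $L^\kappa$ use at most $r(r+1)+r$ anchors. These are determined by $\kappa$ and the rewards at the uncovered heads, for which there are at most $(6KnY+1)^r$ choices in total. For each choice and each scale, let $\beta(M)$ list the products of $c_M(\kappa)$ with the numbers \eqref{eq:mom}. There are at most $D_2$ products. The sum above is linear in them, with coefficients independent of $M$.
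\end{proof}

\begin{theorem}\label{thm:space}
Under Assumption~\ref{as:rank}, there is a space $\mathcal V$ of functions on $\Pi$, of dimension at most $D=\min(D_1,D_2)$, such that $f_M$ is within $\zeta/2$ of $\mathcal V$ in $\|\cdot\|_\infty$ for every consistent model $M$.
\end{theorem}
\begin{proof}
Take the smaller of the two representations \eqref{eq:rep}, and set
\[
\Phi(\pi)=\sum_{\tau\text{ regular}}W^\pi(\tau)\,\bar y(\tau)\,\alpha(\tau).
\]
Let $\mathcal V$ be spanned by the coordinates of $\Phi$. By Proposition~\ref{prop:gamma} and Markov's inequality, irregular trajectories have probability at most $32n^5\eta$ in any model. With Lemma~\ref{lem:sub}, this gives
\[
|f_M(\pi)-\langle\Phi(\pi),\beta(M)\rangle|\le32n^5\eta+512(4H+3)^rr^4H^2Y^2n^5\eta\le\zeta/2 .\qedhere
\]
\end{proof}

\subsection{Sample Complexity Analysis}
\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:rank} holds, and let $\epsilon,\delta\in(0,1)$. For a suitable $\eta$, LR-Mix returns an $\epsilon$-optimal policy with probability at least $1-\delta$ using
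\[
\widetilde O\left(\frac1{\epsilon^2}\min\Big\{(SA)^{2r+15}(HY)^{O(r)},\ K^r(SA)^{r+15}(HY)^{O(r^2)}\Big\}\right)
\]
episodes.
\end{theorem}
\begin{proof}
We work on the event of Lemma~\ref{lem:est}.

\emph{Size of $\F$.} For a model of rank at most $r$, take a barycentric spanner $L_1,\dots,L_r$ of its columns, padded with zeros if necessary. Write $R_z=\sum_ib_{zi}L_i$. Then
\[
p_M(\tau)=\sum_{i_1,\dots,i_H\in[r]}\E_w[L_{i_1}\cdots L_{i_H}]\prod_hb_{z_hi_h}.
\]
Thus $p_M$ is determined by at most $nYr+(H+1)^r$ parameters in $[-1,1]$. Changing each by at most $\lambda$ changes $p_M$ by at most $(H+1)r^H\lambda$. Under any dynamics $\sum_\tau W^\pi(\tau)=Y^H$, so $\hat f_M$ changes by at most $(H+1)(rY)^H\lambda$. A grid on the parameters gives
\[
\log|\F|\le\big(nYr+(H+1)^r\big)\log\big\lceil2(H+1)(rY)^H/\eta\big\rceil .
\]

\emph{Quality of the design.} By Lemma~\ref{lem:est} and Theorem~\ref{thm:space}, every $f\in\F$ is within $\zeta$ of $\mathcal V$. Let $\nu_0$ be the Kiefer--Wolfowitz design for $\mathcal V$. For $f,f'\in\F$,
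\[
\|f-f'\|_\infty\le2\zeta+\sqrt D\,\big(\|f-f'\|_{\nu_0}+2\zeta\big).
\]
Hence $\Gamma(\nu)\le\Gamma(\nu_0)\le4\sqrt D$.

\emph{Error of the output.} Since $M^\star\in\mathcal M$, some $f_0\in\F$ has $\|f_0-f^\star\|_\infty\le\eta+2n^2\eta\le\zeta$. By Proposition~\ref{prop:lin}, with probability at least $1-\delta/3$ we have $\|\tilde f-f^\star\|_\nu\le C\zeta$. Therefore
\[
\|\tilde f-f^\star\|_\infty\le\zeta+\Gamma(\nu)\big(\|\tilde f-f_0\|_\nu+\zeta\big)\le C\sqrt D\,\zeta .
\]
The policy $\hat\pi$ is thus $CH\sqrt D\,\zeta$-optimal. This quantity is at most $\epsilon$ for a choice of $\eta$ with
\[
\eta^{-2}=\widetilde O\big(D\,n^{10}(HY)^{O(r)}/\epsilon^2\big).
\]

\emph{Number of episodes.} Stage~1 uses $\widetilde O(nS^3AH^5/\eta^2)\le\widetilde O(n^4H^2/\eta^2)$ episodes. Stage~2 uses $\widetilde O(n^2/\eta^2)$. Stage~3 uses $\widetilde O(1/\eta^2)$, by the bound on $\log|\F|$ and the definition of $\zeta$. The total is $\widetilde O(D\,n^{14}(HY)^{O(r)}/\epsilon^2)$. Substituting $D_1$ and $D_2$ gives the two bounds.
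\end{proof}

\begin{remark}
The bound does not involve the number of tasks, their weights, or the singular values of $R^\star$. The proofs use the tasks only through $L^2(w)$. They therefore apply equally to any distribution over reward tables that lie in an $r$-dimensional subspace.
\end{remark}

\section{Lower Bounds}\label{sec:lower}
As in \cite{kwon23}, we hide a correlation that is visible only when $q$ secret state-actions are played in the same episode. The new ingredient is a smaller mixture with this property.

\begin{lemma}\label{lem:mix}
For every $q\ge2$ there is a random vector $\xi\in[-1,1]^q$, taking at most $3q^{3/2}$ values, such that $\E\prod_{i\in U}\xi_i=0$ for all nonempty $U\subsetneq[q]$ and $\E\prod_{i=1}^q\xi_i>0$.
\end{lemma}
\begin{proof}
For distinct real nodes $\lambda_0,\dots,\lambda_m$, the divided-difference weights are $\prod_{l\ne j}(\lambda_j-\lambda_l)^{-1}$. They alternate in sign and are positive at the rightmost node. Applied to a polynomial of degree at most $m$, they return its coefficient of degree $m$.

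Fix $-1<c_1<\dots<c_q<1$ and let $B(u)=\prod_i(u-c_i)$. Consider points $(u,v)$ with $B(u)\ne0$ and $v>0$, each carrying a real coefficient $\sigma$. To such a point attach the vector $\xi_i=v/(u-c_i)$ and the mass $\sigma B(u)/v$. Its contribution to the moment indexed by $U\ne\emptyset$ is $\sigma F_U(u,v)$, where
\[
F_U(u,v)=v^{|U|-1}\prod_{i\notin U}(u-c_i).
\]
We seek points of positive mass for which $\sum\sigma F_U$ is zero when $U\ne[q]$ and positive when $U=[q]$.

\emph{Points on a curve.} Let $k=\lceil\sqrt q\rceil$, so that $2\le k\le q$. Let $\mathrm{Ch}_j$ be the Chebyshev polynomial of degree $j$, and set
\[
u(\lambda)=\mathrm{Ch}_{k-1}(\lambda),\qquad v(\lambda)=2+\mathrm{Ch}_k(\lambda+3).
\]
Note that $v\ge1$ on $[-4,1]$. The polynomial $B(u(\lambda))$ has exactly $(k-1)q$ roots, all simple and in $(-1,1)$. Choose one \emph{main} node in each of the $(k-1)q+1$ open subintervals into which they divide $(-1,1)$.

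The polynomial $v$ takes each value in $(1,3)$ exactly $k$ times on $(-4,-2)$. So we can choose $q-k$ \emph{extra} nodes there on which $v$ takes at most $\lceil(q-k)/k\rceil\le\sqrt q$ values. At these nodes $|u|>1$.

Give the points $(u(\lambda),v(\lambda))$ at all $k(q-1)+1$ nodes their divided-difference weights as coefficients. The polynomial $F_U(u(\lambda),v(\lambda))$ has degree $k(q-1)-(q-|U|)$ and a positive leading coefficient. Hence the moments are as required. The weights and $B(u(\lambda))$ both alternate along the main nodes and are positive at the rightmost one. So all main points have positive mass.

\emph{Repairing the extra points.} Fix $a_0<c_1<a_1<\dots<c_q<a_q$. For an extra point $(u,v)$, replace $a_0$ by $u$ if $u<-1$, and replace $a_q$ by $u$ if $u>1$. Place points at height $v$ over these $q+1$ abscissas, with their divided-difference weights as coefficients. These weights have the sign of $B$, so all the new masses are positive. They contribute nothing to any moment, because $F_U(\cdot,v)$ has degree at most $q-1$. Adding a large enough multiple of them makes the mass at $(u,v)$ positive.

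Do this for every extra point. Repairs at the same height share the points $(a_j,v)$, so the total number of points is at most
\[
k(q-1)+1+(q+1)\sqrt q\le3q^{3/2}.
\]
Finally, normalize the masses and scale $\xi$ into $[-1,1]^q$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $q=r-1\ge2$, $A\ge2$, $(SA)^q\ge16$, $H\ge q(1+\lceil\log_AS\rceil)$ and $\epsilon\le1/16$. There are known deterministic dynamics with the following property. Any algorithm that uses $N$ episodes, and returns an $\epsilon$-optimal policy with probability at least $3/4$ for every Bernoulli model of rank at most $r$, has
\[
N\ge\frac{(SA)^{r-1}}{128\,\epsilon^2}.
\]
For $\epsilon\le\epsilon_0(r)$, where $\epsilon_0(r)>0$ depends only on $r$, this holds even for models with at most $3q^{3/2}$ tasks.
\end{theorem}
\begin{proof}
Set $\alpha=8\epsilon\le1/2$. We use a random $\xi\in[-1,1]^q$ whose moments vanish as in Lemma~\ref{lem:mix} and with $\E\prod_i\xi_i=\alpha$. For the first claim, take a uniform sign vector with product one and multiply its last coordinate by $\alpha$. For the second, scale down the last coordinate of the vector in Lemma~\ref{lem:mix}, which is possible when $\epsilon$ is small enough.

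The MDP has $q$ blocks. In each block, $\lceil\log_AS\rceil$ unrewarded steps let the agent move to any state. The agent then takes one action, receives a reward, and returns to a fixed state. Remaining steps are unrewarded. An episode thus selects one of $m=(SA)^q$ tuples of state-actions.

Fix a secret tuple $\mathbf x=(x_1,\dots,x_q)$. The tasks are the values of $\xi$. The reward at $x_i$ is Bernoulli with mean $(1+\xi_i)/2$, and every other choice gives a fair coin. All columns lie in the span of $1,\xi_1,\dots,\xi_q$, so the rank is at most $r$.

Write $\sigma_i\in\{\pm1\}$ for the reward of block $i$ as a sign. The likelihood $p_M$ is $2^{-q}(1+\alpha\prod_i\sigma_i)$ if $\mathbf x$ is selected, and $2^{-q}$ otherwise. Let $\mathbb P_0$ be the law under which all $q$ rewards are fair coins. The value of $\pi$ is
\[
\frac q2+\frac\alpha2\,\E_0^\pi\Big[\mathbf 1\{\mathbf x\text{ is selected}\}\prod_{i<q}\sigma_i\Big].
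\]
Playing $x_1,\dots,x_{q-1}$, and then $x_q$ exactly when $\prod_{i<q}\sigma_i=1$, has value $q/2+\alpha/4$. An $\epsilon$-optimal policy must therefore select $\mathbf x$ with $\mathbb P_0$-probability at least $1/4$. So each policy is $\epsilon$-optimal for at most four secrets.

By the chain rule, the divergence from $\mathbb P_0$ to the law with secret $\mathbf x$ is $-\frac12\log(1-\alpha^2)\le\alpha^2$ times the expected number of episodes that select $\mathbf x$ under $\mathbb P_0$. Its average over $\mathbf x$ is at most $N\alpha^2/m$. By the inequalities of Pinsker and Jensen, the average success probability is at most $4/m+\sqrt{N\alpha^2/(2m)}$. This is at least $3/4$ only if $N\ge m/(2\alpha^2)$.
\end{proof}

\begin{remark}
Taking $q=\lfloor(T/3)^{2/3}\rfloor$ gives the lower bound $(SA)^{\Omega(T^{2/3})}/\epsilon^2$ for $T$ tasks and small $\epsilon$. The exponent $\sqrt T$ of \cite{kwon23} is therefore not tight.
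\end{remark}

\begin{remark}
With task labels, it is enough to assume low rank separately at each step \cite{nagaraj,guo}. Without labels it is not. For $S=1$ and $q=H$, the instance above has rank two at every step and requires $\Omega(A^H/\epsilon^2)$ episodes.
\end{remark}

\section{Conclusion and Future Work}\label{sec:con}
Reward-mixing MDPs whose reward matrix has fixed rank can be learned from polynomially many episodes, however many hidden tasks there are. The exponent is linear in the rank. It equals $r+O(1)$ for the number of actions, and also for the number of state-action pairs under bounded branching. The shared representation need not be identifiable, because all low-rank models that fit the pairwise correlations have values near one small linear space.

Three questions remain open. For dense transitions, the exponent of $S$ is only known to lie between $r-1$ and $2r+15$. In terms of the number of tasks alone, the exponent lies between orders $T^{2/3}$ and $T$. Finally, it would be useful to extend the upper bound to linear MDPs with large state spaces.

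\end{document}
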